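# Exact Error Rates of Myopic Ranking and Selection Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The myopic ranking and selection procedures APCS-B, AEOC-B and APCS-S handle unknown variances through Student distributions with Welch's degrees of freedom. We ask how well this protects them against an underestimated variance. Let $N_0$ be the first-stage sample size and $N$ the budget. For three or more designs with distinct means, we prove that the probability of false selection has exact order $N^{-3(N_0-1)/4}$. For two designs the order is $N^{-(N_0-1)}$. If a procedure with three or more such designs stops when its own error estimate reaches $\alpha$, its true error has exact order $(\log(1/\alpha))^{-3(N_0-1)/4}$. For AEOC-B we also determine the exponent under arbitrary ties among the inferior designs. Ties put a ceiling on the exponent that no choice of $N_0$ removes, and they can make AEOC-B polynomially more accurate than the other two procedures.

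## 1 Introduction

Competing designs of a discrete-event system are usually compared by simulation, and each replication can be expensive. Ranking and selection (R&S) studies how to divide a budget of replications among finitely many designs so as to identify the one with the largest mean. The outcome is measured by the probability of false selection (PFS) or by the expected opportunity cost (EOC).

Two kinds of procedures are in common use. The first tracks a target allocation, such as the optimal computing budget allocation (OCBA) [4] or the rate-optimal static allocation of Glynn and Juneja [9]. The second consists of myopic allocation procedures (MAPs), which give each sample to the design that most improves an approximate posterior measure of selection quality [3, 5, 11]. Li, Gao and Shi [13] study three MAPs, called APCS-B, AEOC-B and APCS-S. They argue that the sampling ratios converge almost surely to those of [9], and infer that PFS and EOC decay at the fastest rate. Their experiments also show a strong dependence on the first-stage size $N_0$, which a limit of sampling ratios cannot explain.

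Convergence of the ratios is known not to control PFS. For sequential OCBA with $M$ designs, Wu and Zhou [16] proved $\mathrm{PFS}\ge cN^{-(M-1)(N_0-1)}$, by freezing all designs but one with small initial sample variances. Li and Wan [14] recently showed that, under unknown variances, every consistent procedure that tracks the rate-optimal allocation has subexponential PFS. They reach the same conclusion for known variances when inferior means are tied. These results are lower bounds and do not identify a rate. We know of no earlier upper bound on the PFS of the three MAPs.

Unlike OCBA, these MAPs contain a safeguard against bad variance estimates: they use Student tails with Welch's degrees of freedom [15]. We determine what the safeguard achieves. Write $m=N_0-1$.

- With $M\ge3$ distinct means, PFS and EOC have order $N^{-3m/4}$, with no logarithmic gap between the bounds (Theorem 3.1). The decay is therefore not exponential, contrary to the inference in [13]. It is nevertheless polynomially faster than that of sequential OCBA.
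- The error estimate that a MAP reports is exponentially too optimistic when used as a stopping rule (Theorem 3.2).
- The exponent of AEOC-B is determined for every configuration with a unique best design. Under ties, the three MAPs need not have the same exponent (Theorems 3.1 and 3.3).

Our lower bounds refine the freezing idea of [16]. The main work is in the upper bounds. An extra sample can lower Welch's degrees of freedom, so the myopic gain of a design can be negative, and these negative gains must be controlled along every sample path.

Two other lines of work are related. One shows that no procedure attains the static optimal exponent on all instances [6, 10], whereas we fix both the procedure and the instance. The other develops new sampling and stopping rules for unknown variances, judged by posterior convergence or fixed-confidence sample complexity [7, 12].

Section 2 describes the procedures. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix and use no result of [13].

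## 2 Preliminaries

### 2.1 Performance Measures

Design $i\in\{1,\dots,M\}$ produces samples $X_{i,1},X_{i,2},\dots$ from $\mathcal N(\mu_i,\sigma_i^2)$, where $\sigma_i>0$. All samples are independent, and $\mu_1>\mu_2\ge\dots\ge\mu_M$. Let $\hat\mu_{i,n}$ and $\hat\sigma_{i,n}^2$ be the sample mean and unbiased sample variance of the first $n$ samples.

Time is the total number of samples taken. At a given time, design $i$ has count $N_i$ and estimates $\hat\mu_i,\hat\sigma_i$. The *leader* $\ell$ is the design with the largest sample mean. Writing $\ell(N)$ for the leader at time $N$, we set

$$\mathrm{PFS}(N)=\mathbb P(\ell(N)\ne1),\qquad \mathrm{EOC}(N)=\mathbb E[\mu_1-\mu_{\ell(N)}].$$

The symbol $\asymp$ means that the ratio of the two sides stays between positive constants. Clearly $\mathrm{EOC}\asymp\mathrm{PFS}$, so we state results for PFS only. The positive constants $c,C$ may change from line to line. Unless called absolute, they may depend on the instance and on $N_0$.

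### 2.2 Algorithm Description

For a pair of designs $\{a,b\}$ and $x\in\{a,b\}$, put

$$v_x=\frac{\hat\sigma_x^2}{N_x},\quad s=v_a+v_b,\quad w_x=\frac{v_x}{s},\quad \delta=|\hat\mu_a-\hat\mu_b|,\quad d=\frac{\delta}{\sqrt s}.$$

Welch's degrees of freedom $\nu$ are given by

$$\frac1\nu=\frac{w_a^2}{N_a-1}+\frac{w_b^2}{N_b-1},\qquad\text{so that}\quad \min(N_a,N_b)-1\le\nu\le N_a+N_b-2. \tag{1}$$

Let $\phi_\nu$ be the Student density and $Q_\nu(d)=\int_d^\infty\phi_\nu$. The *loss* of the pair is

$$L=\begin{cases}Q_\nu(d)&\text{for APCS-B},\\ \sqrt s\int_d^\infty Q_\nu(x)\,dx&\text{for AEOC-B},\\ -\log(1-Q_\nu(d))&\text{for APCS-S}.\end{cases}$$

A subscript $i$ on a pair quantity, as in $L_i$, refers to the pair $\{i,\ell\}$. The total loss $U=\sum_{i\ne\ell}L_i$ equals $1-\text{APCS-B}$, $\text{AEOC-B}$ and $-\log(\text{APCS-S})$, respectively, in the notation of [13].

The *gain* $\Delta_x$ of a member $x$ is the decrease in $L$ when $N_x$ is replaced by $N_x+1$, with all sample means and variances held fixed. Let $D_i$ and $\Delta_\ell^i$ be the gains of $i$ and of $\ell$ in the pair $\{i,\ell\}$, and put $D_\ell=\sum_{i\ne\ell}\Delta_\ell^i$. The three procedures of [13] then have a common form.

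> **Myopic Allocation Procedure**
> 1. Take $N_0$ samples from each design.
> 2. While budget remains, take one sample from a design that maximizes $D_j$, and update the estimates.
> 3. Select the leader.

We assume $N_0\ge2$ for the two APCS procedures. For AEOC-B we assume $N_0\ge3$, so that the posterior means exist. Throughout, $m=N_0-1$. The sampling rule does not use $N$, so all budgets can be read from one infinite run.

## 3 Analysis of the Myopic Allocation Procedures

Define the *priority* $\pi_x$ of a design, and two further quantities for a pair:

$$\pi_x=\frac{\hat\sigma_x^2}{N_x(N_x-1)},\qquad z=\frac{d^2}{\nu},\qquad G=\frac\nu2\log(1+z).$$

The next lemma shows that the member of higher priority always has a positive gain, which controls the other member's gain from both sides. It is proved in Appendix A.1.

**Lemma 3.1.** *Suppose $\delta>0$ and $\pi_a\ge\pi_b>0$. Then $\Delta_a>0$ and $z\le2\delta^2/\hat\sigma_a^2$. Moreover, with an absolute constant $C$:*

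*(i) $\Delta_b\le C\log(e+z)\,(\pi_b/\pi_a+G/N_b)\,\Delta_a$.*

*(ii) $-\Delta_b\le C(1+z)^{1/5}\Delta_a$. If $G\le N_b$, then also $-\Delta_b\le C\log(e+z)\Delta_a$.*

*(iii) If $\pi_a\ge126\pi_b$, then $\Delta_a>\Delta_b$.*

Our main result gives the order of the error.

**Theorem 3.1.** *Suppose the means are distinct. For each of the APCS-B, AEOC-B and APCS-S Procedures, as $N\to\infty$,*

$$\mathrm{PFS}(N)\asymp\mathbb P\big(\ell(t)\ne1\text{ for some }t\ge N\big)\asymp\begin{cases}N^{-m},&M=2,\\ N^{-3m/4},&M\ge3.\end{cases}$$

The proof is in Appendix A.2, and we sketch it here. Suppose the first stage gives design 1 a low sample mean and a small sample standard deviation $\varepsilon$. This has probability of order $\varepsilon^m$. When the leader has $y\ll\varepsilon^{-2}$ samples, (1) gives

$$1/\nu\asymp\varepsilon^4y^2+1/y.$$

The comparison is thus credited with order $y$ degrees of freedom until $y\asymp\varepsilon^{-4/3}$, although design 1 has only $m$. During that period its loss is exponentially small, and a third design keeps the procedure occupied. Setting $\varepsilon^{-4/3}=N$ gives the lower bound.

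For the upper bound, we examine the moment at which some design first reaches about $N/M$ samples. By Lemma 3.1, the procedure cannot choose that design while another is badly undersampled, unless some sample standard deviation is as small as about $N^{-3/4}$.

**Remark 3.1.** For $M\ge3$, sequential OCBA [16, Algorithm 1] has $\mathrm{PFS}\ge cN^{-m/2}$. To see this, apply the freezing argument of [16] to design 1 alone. For large $B$, with positive probability, $|\hat\mu_{i,n}|\le B$ and $\hat\sigma_{i,n}\ge1/B$ for all $i\ge2$ and $n\ge N_0$. Suppose also that $\hat\mu_{1,N_0}\le-B-1$ and $\hat\sigma_{1,N_0}\le N^{-1/2}/(2B^2)$. The target shares of non-leaders are proportional to $\hat\sigma_i^2/\delta_i^2$. The share of design 1 is therefore at most $4B^4\hat\sigma_1^2\le1/N$, and it is never sampled again. Hence, for distinct means, the MAPs beat OCBA by a factor of order at least $N^{m/4}$. $\square$

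The approximate measures are also used to decide when to stop [1]. Let $\tau_\alpha$ be the first time at which $U\le\alpha$. For APCS-B, this is when the reported probability of correct selection reaches $1-\alpha$.

**Theorem 3.2.** *Suppose $M\ge3$ and the means are distinct. For each of the three procedures, as $\alpha\to0$,*

$$\mathbb P\big(\tau_\alpha<\infty,\ \ell(\tau_\alpha)\ne1\big)\asymp\big(\log(1/\alpha)\big)^{-3m/4}.$$

Thus a true error $p$ requires a nominal level $\alpha=\exp(-\Theta(p^{-4/(3m)}))$. The proof, in Appendix A.3, compares $\tau_\alpha$ with a fixed budget of order $\log(1/\alpha)$.

We finally allow ties. Let the highest tie consist of $r\ge2$ designs and have $k\ge1$ designs above it. Thus $\mu_1>\dots>\mu_{k+1}=\dots=\mu_{k+r}$, and any remaining means are smaller.

**Theorem 3.3.** *For the AEOC-B Procedure,*

$$\mathrm{PFS}(N)=N^{-\min\{3m/4,\ km/2,\ 3k/2\}+o(1)}.$$

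*For the APCS-B and APCS-S Procedures, $\mathrm{PFS}(N)\ge N^{-k\min\{m/2,\,1\}-r/2-o(1)}$.*

The proof is in Appendix A.4. Tied designs keep offering gains of about $N^{-3/2}$ under AEOC-B and $N^{-1}$ under APCS. The $k$ better designs are ignored if their own gains fall below this polynomial level.

## 4 Examples

The following statements are consequences of Section 3. We report no simulations.

**Increasing means.** Take $\mu_i=11-i$ for $i\le10$, which is the first example of [13] after relabeling. For the first-stage sizes considered in that paper, the powers of $1/N$ in PFS are as follows.

| $N_0$ | 2 | 6 | 10 |
|---|---|---|---|
| MAPs (exact) | 3/4 (APCS only) | 15/4 | 27/4 |
| Sequential OCBA (at most) | 1/2 | 5/2 | 9/2 |

In particular, the last time at which a MAP has the wrong leader has infinite mean when $N_0=2$, and finite mean when $N_0\ge3$.

**Slippage.** If $M\ge3$ and $\mu_2=\dots=\mu_M$, then AEOC-B has $\mathrm{PFS}=N^{-3/2+o(1)}$ for every $N_0\ge4$. A larger fixed first stage does not improve the exponent.

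**A tie for last place.** If the means are $(4,3,2,1,1)$ and $N_0\ge7$, then AEOC-B has $\mathrm{PFS}=N^{-9/2+o(1)}$. Both APCS procedures have $\mathrm{PFS}\ge N^{-4-o(1)}$. The procedure designed for opportunity cost is then polynomially better at correct selection than the two designed for that purpose.

## 5 Conclusions and Discussion

Welch's approximation protects the myopic procedures only partly against an underestimated variance. With at least three distinct means, it yields the exponent $3(N_0-1)/4$. This is asymptotically better than sequential OCBA and worse than equal allocation, whose error is exponentially small. The reported error estimates should not be read as frequentist guarantees.

We have not determined the leading constants, or the budgets at which the power laws become visible. For the two APCS procedures under ties, we have only a lower bound on PFS.

## References

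[1] J. Branke, S. E. Chick and C. Schmidt. Selecting a selection procedure. *Management Science*, 53, 2007.

[2] L. Breiman. First exit times from a square root boundary. *Proc. Fifth Berkeley Symposium*, vol. II, 1967.

[3] C.-H. Chen. A lower bound for the correct subset-selection probability and its application to discrete-event system simulations. *IEEE Trans. Automatic Control*, 41, 1996.

[4] C.-H. Chen, J. Lin, E. Yücesan and S. E. Chick. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems*, 10, 2000.

[5] S. E. Chick, J. Branke and C. Schmidt. Sequential sampling to myopically maximize the expected value of information. *INFORMS J. Computing*, 22, 2010.

[6] R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

[7] J. Du, I. O. Ryzhov and S. Gao. Optimal simulation allocations under general multi-parameter uncertainty. arXiv:2509.02138.

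[8] B. K. Ghosh. Some monotonicity theorems for $\chi^2$, $F$ and $t$ distributions with applications. *J. Royal Statistical Society B*, 35, 1973.

[9] P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.

[10] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

[11] D. He, S. E. Chick and C.-H. Chen. Opportunity cost and OCBA selection procedures in ordinal optimization for a fixed number of alternative systems. *IEEE Trans. Systems, Man, and Cybernetics C*, 37, 2007.

[12] M. Jourdan, R. Degenne and E. Kaufmann. Dealing with unknown variances in best-arm identification. arXiv:2210.00974.

[13] Y. Li, S. Gao and Z. Shi. Asymptotic optimality of myopic ranking and selection procedures. arXiv:2211.14723.

[14] Z. Li and Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

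[15] B. L. Welch. The generalization of "Student's" problem when several different population variances are involved. *Biometrika*, 34, 1947.

[16] D. Wu and E. Zhou. Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.

## Appendix

We use three standard facts about normal samples. The variable $\hat\sigma_{i,N_0}$ is independent of the family of all $\hat\mu_{j,n}$ with $n\ge N_0$. The variable $\sup_n|\hat\mu_{i,n}|$ has all moments. Finally, the chi-square law gives

$$\mathbb P(\hat\sigma_{i,n}\le x)\le(Cx)^{n-1}\quad(x>0),\qquad \mathbb P(\hat\sigma_{i,N_0}\le x)\ge cx^m\quad(0<x\le1). \tag{A.1}$$

### A.1 Proof of Lemma 3.1

All constants in this section are absolute. Fix $\delta$ and regard $L$ as a function of $(s,\nu)$, with $\nu\ge1$ for APCS and $\nu\ge2$ for AEOC-B. Put $K=s\,\partial_sL$ and

$$f=d/\sqrt{1+z}\ \ \text{(APCS)},\qquad f=\sqrt{s(1+z)}\ \ \text{(AEOC-B)}.$$

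If $s$ and $\nu$ change by bounded factors, so do $f$ and $\log(e+z)$. Also, $G$ decreases in $s$ and increases in $\nu$.

**Stage 1: The size of $K$ and $L$.** For APCS-B, $K=d\phi_\nu(d)/2$. For APCS-S, the first derivatives of $L$ are those of APCS-B divided by $1-Q_\nu(d)\in[1/2,1]$. For AEOC-B,

$$K=\frac{\sqrt s}2\int_d^\infty x\phi_\nu(x)\,dx=\frac{\sqrt s}{2}\,\frac{\nu}{\nu-1}\,\phi_\nu(0)(1+z)^{-(\nu-1)/2}.$$

Since $\phi_\nu(0)\asymp1$, in all three cases

$$K\asymp fe^{-G}. \tag{A.2}$$

Writing a Student variable as a normal scale mixture gives $2Q_\nu(d)\le\mathbb E\exp(-d^2\chi_\nu^2/(2\nu))=e^{-G}$. Hence

$$L\le e^{-G}\ \ \text{(APCS)},\qquad L\le2K\le C\sqrt s\,(1+z)^{-(\nu-1)/2}\ \ \text{(AEOC-B)}. \tag{A.3}$$

**Stage 2: The dependence on $\nu$.** We show that

$$0\le-\nu\,\partial_\nu L\le C\log(e+z)K. \tag{A.4}$$

The sign is classical [8], but it also follows from the calculation below. With $\psi$ the digamma function and $t=x^2/\nu$,

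$$g(x):=\nu\,\partial_\nu\log\phi_\nu(x)=g(0)-\frac\nu2\log(1+t)+\frac{\nu+1}{2}\frac{t}{1+t},$$

where $g(0)=\frac\nu2[\psi(\frac{\nu+1}2)-\psi(\frac\nu2)]-\frac12$. The function $\psi$ is increasing and strictly concave, and $\psi(x+1)-\psi(x)=1/x$. Hence $0<g(0)\le1/2$.

The function $g$ increases on $[0,1]$ and decreases afterwards, and $\int_0^\infty g\phi_\nu=0$. So $g$ changes sign once, and

$$-\nu\,\partial_\nu Q_\nu(d)=\int_0^dg\phi_\nu=-\int_d^\infty g\phi_\nu\ge0.$$

For $d\le1$ we have $g\le1$ on $[0,d]$, so this quantity is at most $Cd\phi_\nu(d)$.

For $d>1$, substitute $\xi=\log(1+t)$ and put $\xi_0=\log(1+z)$. Then $\nu\xi_0\ge\log2$ and $-g\le\frac\nu2\frac{t}{1+t}\xi$. For $\xi\ge\xi_0$,

$$x\phi_\nu(x)=\phi_\nu(0)\sqrt{\nu(1-e^{-\xi})}\,e^{-\nu\xi/2}\le d\phi_\nu(d)\sqrt{\xi/\xi_0}\;e^{-\nu(\xi-\xi_0)/2}.$$

Therefore

$$-\int_d^\infty g\phi_\nu\le\frac\nu4\int_{\xi_0}^\infty\xi\,x\phi_\nu(x)\,d\xi\le\frac{\xi_0\,d\phi_\nu(d)}2\int_0^\infty\Big(1+\frac{2u}{\log 2}\Big)^{3/2}e^{-u}\,du.$$

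This proves (A.4) for APCS. For AEOC-B, integrating that bound gives $0\le-\nu\partial_\nu L\le C\sqrt s\int_d^\infty(1+\xi)x\phi_\nu(x)\,dx$. The measure $x\phi_\nu(x)\,dx$ is proportional to $e^{-(\nu-1)\xi/2}d\xi$. The average of $\xi$ under it on $[\xi_0,\infty)$ is thus at most $\xi_0+2$, and (A.4) follows.

**Stage 3: The effect of one sample.** Put $\omega_x=v_x\pi_x/(v_a\pi_a+v_b\pi_b)$. Then $\omega_a\ge w_a$ and $\omega_b\le w_b$. Also,

$$z=\frac{\delta^2(v_a\pi_a+v_b\pi_b)}{s^3}\le\frac{\delta^2\pi_a}{v_a^2}\le\frac{2\delta^2}{\hat\sigma_a^2}.$$

Increasing $N_x$ by one changes $(s,\nu)$ to

$$s^{+x}=(1-h_x)s,\qquad \nu^{+x}=\frac{(1-h_x)^2}{1-\eta_x}\,\nu,$$

where

$$h_x=\frac{w_x}{N_x+1}\le\frac13,\qquad \eta_x=\frac{(3N_x+1)\omega_x}{(N_x+1)^2}\le\frac79.$$

We have $\pi_x/(3s)\le h_x\le\pi_x/s$, $\eta_a\ge7h_a/3$ and $\eta_b\le3h_b$. Consequently,

$$\nu^{+a}\ge(1+h_a/3)\nu,\qquad \nu^{+x}\le(1+9\eta_x/2)\nu,\qquad \nu^{+b}\le(1+14h_b)\nu.$$

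The loss increases strictly in $s$ and decreases in $\nu$, so $\Delta_a>0$. If $\pi_a\ge126\pi_b$, then $h_a\ge42h_b$. In that case $s^{+a}<s^{+b}$ and $\nu^{+a}\ge\nu^{+b}$, which proves (iii).

Next, $\Delta_a\ge\int_0^{h_a}K(se^{-t},\nu)\,dt$, and $G(se^{-t},\nu)\le e^tG\le G+2$ for $t\le\min(h_a,1/G)$. By (A.2),

$$\Delta_a\ge cK\min(h_a,1/G). \tag{A.5}$$

For either member $x$, we have $\Delta_x\le L(s,\nu)-L(s^{+x},\max(\nu,\nu^{+x}))$. Between these two points the exponent is at least $G$. Hence (A.2) and (A.4) give

$$\Delta_x\le CK\log(e+z)(h_x+\eta_x). \tag{A.6}$$

Taking $x=b$ and comparing with (A.5) proves (i).

**Stage 4: Negative gains.** We may assume $\epsilon:=1-\nu^{+b}/\nu>0$, since otherwise $\Delta_b>0$. Treat $N_b$ as a continuous variable and put $\zeta=\omega_b/w_b$. Since $\nu=\omega_b(N_b-1)/w_b^2$,

$$\frac{\partial\nu}{\partial N_b}\ge\frac{\nu(3\omega_b-2w_b)}{N_b}=\frac{N_b-1}{N_b}(3\zeta^2-2\zeta)\ge-\frac13.$$

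Together with Stage 3, this gives $\epsilon\le\min(2h_b,1/(3\nu))$. Moreover $G(s,\nu^{+b})\ge(1-\epsilon)G$. By (A.2) and (A.4),

$$-\Delta_b\le L(s,\nu^{+b})-L(s,\nu)\le C\epsilon\,e^{\epsilon G}\log(e+z)K.$$

Here $\epsilon\le6h_a$ and $\epsilon G\le\frac16\log(1+z)$. By (A.5),

$$-\Delta_b\le C(1+z)^{1/6}\log^2(e+z)\Delta_a\le C(1+z)^{1/5}\Delta_a.$$

If $G\le N_b$, then $\epsilon G\le2$, and the same comparison gives $-\Delta_b\le C\log(e+z)\Delta_a$. This proves (ii). $\square$

### A.2 Proof of Theorem 3.1

We first prove two lemmas. Neither assumes that the means are distinct.

Put $\lambda=\log^3N$, and call a design *settled* if its count is at least $\lambda$. Let

$$W=2+\max\{|\hat\mu_{i,n}|:i\le M,\ N_0\le n\le N\}.$$

For a constant $\kappa\ge2$, let $\mathcal G$ be the event that the following hold for all $i\ne j$ and $N_0\le n,n'\le N$:

- (G1) $|\hat\mu_{i,n}-\mu_i|+|\hat\sigma_{i,n}-\sigma_i|\le n^{-1/2}\log N$.
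- (G2) $\hat\sigma_{i,n}^4\ge W^{2\kappa}(n/N)^3$ whenever $n<\lambda$.
- (G3) $|\hat\mu_{i,n}-\hat\mu_{j,n'}|\ge N^{-m-3}$.

Put $y=\lceil N/M\rceil-1$. Let $T$ be the first time at which the procedure chooses a design whose count is $y$, and from now on call that design $j$. Then $T<N$, and all counts at time $T$ are at most $y$.

**Lemma A.1.** *For a sufficiently large fixed $\kappa$, we have $\mathbb P(\mathcal G^c)=O(N^{-3m/4})$. For all large $N$, on $\mathcal G$, one of the following holds at time $T$:*

*(I) Every design is settled.*

*(II) $N_\ell\ge cN/\log N$, and $\mu_q=\mu_\ell$ for some $q\ne\ell$.*

*Proof.* **Stage 1: The probability of $\mathcal G$.** By Gaussian concentration, (G1) fails with probability $O(Ne^{-c\log^2N})$. The differences in (G3) have densities bounded by $C\sqrt N$, so (G3) fails with probability $O(N^{-m})$.

By independence and (A.1), condition (G2) fails at $n=N_0$ with probability at most $C\,\mathbb E[W^{\kappa m/2}]N^{-3m/4}$. On (G1) we have $W\le C\log N$. So by (A.1), the failures of (G2) at $n>N_0$ contribute only $N^{-3(m+1)/4+o(1)}$.

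In the remaining stages we work on $\mathcal G$. Constants do not depend on $\kappa$, although the threshold for "large $N$" may.

**Stage 2: Estimates for a pair at any time up to $N$.** Settled designs have estimates within $o(1)$ of the true values, and every design has $\hat\sigma_i\ge N^{-3/4}$. The quantities $\delta,s,\nu,f,h_x$ lie between $N^{-C}$ and $N^C$, and $\log(e+z)=O(\log N)$. If $a$ is the member of higher priority, then $\Delta_a\le L$, and (A.2), (A.3) and (A.5) give

$$\log L=-G+O(\log N),\qquad\log\Delta_a=-G+O(\log N). \tag{A.7}$$

There are three kinds of pairs.

(a) *Both members are settled.* Then $z\le C$ and $G\le d^2/2\le C\min(N_a,N_b)$. If their true means differ, both $d^2$ and $\nu$ are at least $c\min(N_a,N_b)$, and so $G\ge c\min(N_a,N_b)$. If their true means are equal, (G1) gives $G\le C\log^2N$.

(b) *Neither member is settled.* Then $\nu\le2\lambda$ and $G=O(\log^4N)$.

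(c) *A member $x$ is settled and the other member $u$ is not.* If $w_u>1/2$, then $\nu\le4\lambda$ by (1). Otherwise $s\le2v_x$, so $\nu\le4v_x^2N_u^3/\hat\sigma_u^4$. By (G2), in both cases $\nu\le CW^{-2\kappa}N^3/N_x^2$. Since $d^2\le CW^2N_x$ and $\log(1+z)\log(e+z)\le C\sqrt z$, we obtain

$$G\log(e+z)\le Cd\sqrt\nu\le CW^{1-\kappa}N^{3/2}N_x^{-1/2}. \tag{A.8}$$

**Stage 3: At time $T$, a partner of $j$ with a small count has a much larger gain than $j$.** Consider a pair $\{j,a\}$ with $N_a\le c_0y$, where $c_0$ is a small constant. If $a$ is settled, then $\pi_j/\pi_a\le C(N_a/y)^2$. If it is not, then $\pi_j/\pi_a\le C\lambda^2N^{-1/2}$. In either case $a$ has the higher priority.

Let $\rho=\Delta_j/\Delta_a$. Lemma 3.1(i) and Stage 2 give

$$\rho\le CN_a/y\qquad\text{if $a$ is settled}, \tag{A.9}$$

$$\rho\le CW^{1-\kappa}\quad\text{and}\quad\rho\le N^{o(1)}\big(N^{-1/2}+G/N\big)\qquad\text{otherwise}. \tag{A.10}$$

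Recall that $W\ge2$. We can therefore choose $c_0$ small and $\kappa$ large so that $\rho\le1/(2M)$ in both cases.

**Stage 4: The leader has a large count.** We show that some $q\ne\ell$ satisfies

$$N_q\ge c_0y,\qquad D_j\le ML_q,\qquad N_\ell\ge\begin{cases}cN/W,&\mu_q\ne\mu_\ell,\\ cN/\log N,&\mu_q=\mu_\ell.\end{cases} \tag{A.11}$$

The design of highest priority has a positive total gain, so $D_j>0$.

If $j=\ell$, choose $q$ with $\Delta_\ell^q\ge D_j/M\ge D_q/M$. Stage 3 forces $N_q>c_0y$, and (A.11) holds.

If $j\ne\ell$, take $q=j$. Only the bound on $N_\ell$ needs proof, so assume $N_\ell\le c_0y$. By Stage 3, $\rho=D_j/\Delta_\ell^j\in(0,1/2]$. Since $D_\ell\le D_j\le\Delta_\ell^j/2$, some $i\notin\{j,\ell\}$ has $-\Delta_\ell^i\ge\Delta_\ell^j/(2M)$. This design has higher priority than $\ell$, and Lemma 3.1(ii) yields

$$D_i\le D_j\le\Delta_\ell^j\le\Gamma D_i,\qquad\Gamma=C(1+z_i)^{1/5}.$$

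If $G_i\le N_\ell$, we may instead take $\Gamma=C\log N$. By (A.7), it follows that

$$1/\rho\le\Gamma,\qquad|G_i-G_j|=O(\log N). \tag{A.12}$$

We distinguish four cases.

- *$\ell$ is unsettled and $i$ is settled.* Lemma 3.1 gives $z_i\le CW^2$. Then (A.10) and (A.12) give $W^{\kappa-1}\le CW^{2/5}$. This is impossible for large $\kappa$.
- *$\ell$ and $i$ are both unsettled.* By (b) and (A.12), $G_j=O(\log^4N)$. Hence $1/\rho\ge N^{1/2-o(1)}$ by (A.10). But Lemma 3.1 gives $z_i\le8W^2N^{3/2}$, so $\Gamma\le N^{3/10+o(1)}$. This is also impossible.
- *$\ell$ is settled and $\mu_j\ne\mu_\ell$.* By (a) and (A.12), $G_i\ge cN_\ell$. On the other hand, $G_i\le d_i^2/(2\sqrt{z_i})\le CW^2N_\ell/\sqrt{z_i}$. Thus $z_i\le CW^4$ and $\Gamma\le CW$. By (A.9), $N_\ell\ge cN/W$.
- *$\ell$ is settled and $\mu_j=\mu_\ell$.* By (a) and (A.12), $G_i\le C\log^2N\le N_\ell$. So we may take $\Gamma=C\log N$, and (A.9) gives $N_\ell\ge cN/\log N$.

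This proves (A.11).

**Stage 5: Conclusion.** If $\mu_q=\mu_\ell$, then (II) holds. Otherwise $N_\ell\ge cN/W$, and (a) gives $G_q\ge cN/W$.

Suppose some design $u$ is unsettled. Then $\pi_u\ge N^{-3/2}\lambda^{-2}>\pi_\ell$. Since $D_u\le D_j\le ML_q$, estimate (A.7) gives $G_u\ge cN/W$. But (A.8) gives $G_u\le CW^{3/2-\kappa}N$. For large $\kappa$ this is a contradiction, so (I) holds. $\square$

For the lower bounds, fix $B\ge1$ and call a design *regular* if $|\hat\mu_i|\le B$ and $1/B\le\hat\sigma_i\le B$. Constants may now depend on $B$. Every pair $\{i,\ell\}$ of regular designs, with member $a$ of higher priority, satisfies

$$z\le C,\qquad G\le C\min(N_i,N_\ell),\qquad h_a\ge\pi_a/(3s)\ge c/N_\ell. \tag{A.13}$$

**Lemma A.2.** *Suppose the designs in a set $S$ have sample means below $-B$. Suppose all other designs are regular, and there are at least two of them. Let $D^*$ be the largest gain of a higher-priority member among the regular pairs $\{i,\ell\}$. Put*

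$$E=\sum_{u\in S}(L_u+L_u^{+}),$$

*where $L_u^+$ is $L_u$ with $N_\ell$ increased by one. There is a constant $c_1>0$, depending only on $B$ and $M$, such that if $E\le c_1D^*$, then the chosen design is regular and has total gain at least $2c_1D^*$.*

*Proof.* Let $D'>0$ be the largest total gain when the pairs involving $S$ are omitted. By Lemma 3.1(ii) and (A.13), each negative term in the leader's gain then has absolute value at most $CD'$. Hence each positive term is at most $CD'$. It follows that $D'\ge3c_1D^*$ for a suitable $c_1$.

Restoring the omitted pairs changes the gain of a regular design by at most $E$, and each design in $S$ has gain at most $E$. Some regular design therefore has gain at least $2c_1D^*>E$. $\square$

We now prove the theorem.

**Upper bound for $M\ge3$.** Alternative (II) is impossible when the means are distinct. So on $\mathcal G$, all counts are at least $\lambda$ by time $N$. An error at that time or later then requires $|\hat\mu_{i,n}-\mu_i|\ge(\mu_1-\mu_2)/2$ for some $i$ and some $n\ge\lambda$. This has probability $O(e^{-c\lambda})$, and the bound $O(N^{-3m/4})$ follows.

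**Lower bound for $M\ge3$.** The sets $\{\hat\mu_{i,n}:n\ge N_0\}\cup\{\mu_i\}$ are almost surely compact and pairwise disjoint. Hence, for large $B$, the following event has positive probability: designs $2,\dots,M$ are regular at all counts, and the sample means of any two of them, at any counts, differ by at least $1/B$. Let $\mathcal F_N$ be the intersection of this event with

$$\hat\mu_{1,N_0}\le-B-R,\qquad\hat\sigma_{1,N_0}\le N^{-3/4},$$

where $R\ge1$ is a constant chosen below. By (A.1), $\mathbb P(\mathcal F_N)\ge c_RN^{-3m/4}$.

On $\mathcal F_N$, consider any time before $N$ at which $N_1=N_0$, and take $S=\{1\}$. Regular pairs have $f\ge cN_\ell^{-1/2}$. Thus (A.2), (A.5) and (A.13) give $D^*\ge e^{-CN_\ell}$.

Now evaluate the pair $\{1,\ell\}$ with leader count $n\in\{N_\ell,N_\ell+1\}$. Since $n\le N$ and $w_1\le B^2nN^{-3/2}$,

$$\frac1\nu\le\frac{B^4n^2}{N^3}+\frac1{n-1}\le\frac Cn,\qquad\nu\le2n,\qquad s\le\frac Cn.$$

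Hence $z\ge cR^2$, and (A.3) gives $E\le C(1+cR^2)^{-cN_\ell}$, with constants independent of $R$. For large $R$ we get $E\le c_1D^*$, whatever the value of $N_\ell$. By Lemma A.2 and induction, design 1 is not sampled again before time $N$, and it never leads. Therefore $\mathrm{PFS}(N)\ge\mathbb P(\mathcal F_N)$.

For AEOC-B we have $f\ge\sqrt s$, so the separation of the sample means is not needed. For that procedure, this lower bound also holds under ties.

**The case $M=2$.** On (G1), at time $T$, Lemma 3.1(iii) shows that the design $u\ne j$ has $\pi_u<126\pi_j\le CN^{-2}$. If $u$ is unsettled, then $\hat\sigma_{u,n}\le Cn/N$ for some $N_0\le n<\lambda$. By (A.1), this has probability at most $\sum_{N_0\le n<\lambda}(Cn/N)^{n-1}=O(N^{-m})$. The upper bound follows as before.

Conversely, suppose that design 2 is regular at all counts, $\hat\mu_{1,N_0}<-B$ and $\hat\sigma_{1,N_0}\le1/(12BN)$. This event has probability at least $cN^{-m}$. On it, $\pi_2\ge126\pi_1$ up to time $N$. So design 1 is never sampled again, and design 2 is selected. $\square$

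### A.3 Proof of Theorem 3.2

**Stage 1: Upper bound.** On $\mathcal G$, every pair has $G\le CN$ at all times up to $N$. This is immediate for pairs of kinds (a) and (b). For kind (c), multiplying the square of (A.8) by $G\le d^2/2\le CW^2N_x$ gives $G^3\le CW^{4-2\kappa}N^3\le CN^3$.

By (A.7), $U\ge e^{-CN}$ up to time $N$. Take $N=\lfloor c\log(1/\alpha)\rfloor$ with $c$ small, so that $\tau_\alpha>N$ on $\mathcal G$. By Lemma A.1 and Theorem 3.1, the error probability is at most

$$\mathbb P(\mathcal G^c)+\mathbb P(\ell(t)\ne1\text{ for some }t\ge N)=O(N^{-3m/4}).$$

**Stage 2: Lower bound.** Work on $\mathcal F_N$ at time $T$. By Lemma A.2, $D_j\ge2c_1D^*\ge2E$. The regular pairs therefore contribute at least half of $D_j$. One of them, say $\{j,a\}$, has $\Delta_j\ge D_j/(2M)\ge cD^*$.

We claim that $N_a\ge cy$. If $\pi_a<\pi_j$, this follows from regularity. Otherwise $\Delta_a\le D^*$, and Lemma 3.1(i) with (A.13) gives $\Delta_j\le C(N_a/y)D^*$, which again proves the claim.

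Since $\delta\ge1/B$, this pair has $G\ge cN$. By (A.3), $D_j\le Ce^{-cN}$, and the same bound follows for $D^*$ and $E$. By (A.2), (A.3), (A.5) and (A.13), each regular pair $\{i,\ell\}$ has $L_i\le CN^2D^*$. Thus $U\le e^{-cN}$ at time $T$ for large $N$.

Take $N=\lceil C\log(1/\alpha)\rceil$ with $C$ large. On $\mathcal F_N$, the procedure stops by time $T$ with a wrong leader, and $\mathbb P(\mathcal F_N)\ge cN^{-3m/4}$. $\square$

### A.4 Proof of Theorem 3.3

**Stage 1: Upper bound for AEOC-B.** As in Appendix A.2, the event $\mathcal G^c$ and alternative (I) contribute $O(N^{-3m/4})$ to PFS. It remains to bound the probability that $\mathcal G$ and (II) both hold.

On that event, $\mu_\ell\le\mu_{k+1}$ at time $T$. Each design $u\le k$ then has $\hat\mu_u<\hat\mu_\ell\le\mu_{k+1}+o(1)$, so it is unsettled.

We claim that $D_j\le CN^{-3/2}\log N$. Consider any pair containing $j$, and apply (A.6) with $K\le C\sqrt s$. If $j$ has the lower priority, then $\sqrt s(h_j+\eta_j)\le4\sqrt{v_j}/y\le CN^{-3/2}$. Otherwise its partner has count above $c_0y$, by Stage 3 of Lemma A.1. Then $s\le C/N$ and $h_j+\eta_j\le C/N$. Summing over the pairs proves the claim.

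Fix a small $\beta>0$ and a design $u\le k$, and let $n<\lambda$ be its count. Suppose $\hat\sigma_{u,n}>N^{-1/2+\beta}$. Then $v_\ell/v_u\le N^{-\beta}$, so in the pair $\{u,\ell\}$,

$$n-1\le\nu\le n-1+3\lambda N^{-\beta},\qquad h_u\ge c/\lambda,\qquad G=O(\log^4N).$$

Since $\hat\mu_\ell<\mu_u$, we also have $z\le z_0:=(\mu_u-\hat\mu_{u,n})^2/((n-1)v_u)$. Put

$$V^2=\sum_{p\le n}(X_{u,p}-\mu_u)^2=n(n-1)v_u(1+z_0),\qquad Y=(1+z_0)^{-(n-1)/2}.$$

Then $K\ge c\sqrt{v_u}(1+z_0)^{-(n-2)/2}\ge cVY/n$. Design $u$ has the higher priority, so (A.5) and $D_u\le D_j$ imply $VY\le N^{-3/2+\beta}$ for large $N$.

For fixed $n$, the variable $\sqrt{(n-1)z_0}$ is the absolute value of a Student variable with $n-1$ degrees of freedom, and it is independent of $V$. The bound $2Q_\nu(d)\le(1+d^2/\nu)^{-\nu/2}$ gives $\mathbb P(Y\le x)\le x$. Hence $\mathbb P(VY\le x)\le x\,\mathbb E[1/V]\le Cx$.

We have shown that every $u\le k$ satisfies, for some $N_0\le n<\lambda$,

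$$\hat\sigma_{u,n}\le N^{-1/2+\beta}\qquad\text{or}\qquad VY\le N^{-3/2+\beta}.$$

These $k$ events depend on different sample streams, so they are independent. Each has probability at most $CN^{-m/2+m\beta}+C\lambda N^{-3/2+\beta}$. Since $\beta$ is arbitrary, the upper bound follows.

**Stage 2: An event on which the tied designs remain close.** For a standard Brownian motion $\mathcal B$, let $Z(t)=e^{-t/2}\mathcal B(e^t)$. For a bounded open interval $I$, let $\theta(I)$ be the lowest Dirichlet eigenvalue of $g\mapsto-\frac12(g''-xg')$ on $I$.

We use the standard exit-time estimates for the Ornstein–Uhlenbeck process $Z$, which follow from its eigenfunction expansion (compare [2]). The probability of remaining in $I$ for time $t$ is at most $Ce^{-\theta(I)t}$ from any starting point. It is at least $ce^{-\theta(I)t}$ from a standard normal start. As $H\to\infty$,

$$\theta((-H,H))\to0,\qquad\theta((1/H,H))\to1/2,$$

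the limiting eigenfunctions being $1$ and $x$.

Represent $\sqrt n(\hat\mu_{i,n}-\mu_i)/\sigma_i$ as $Z(\log n)$. Let $\mathcal C$ be the event that $Z$ remains in $I$ on $[0,\log N]$. By the Markov property, the probability that $\mathcal C$ holds and design $i$ is irregular at some count $n\le N$ is at most

$$CN^{-\theta(I)}\sum_{n\ge N_0}n^{\theta(I)}\,\mathbb P(i\text{ is irregular at count }n).$$

For large $B$ these probabilities decay exponentially in $n$, so the sum tends to zero as $B\to\infty$. For large $B$, therefore, $\mathcal C$ and regularity at all counts up to $N$ hold together with probability at least $cN^{-\theta(I)}$.

Impose this event on each of the $r$ tied designs. For AEOC-B, use $I=(-H,H)$. For APCS, use $(1/H,H)$ for design $k+1$ and $(-H,-1/H)$ for the others. Require every design below the tie to be regular at all counts, with sample mean always below $\mu_{k+1}$. This last requirement has positive probability for large $B$. The combined event has probability at least $cN^{-r\theta(I)}$.

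Take $S=\{1,\dots,k\}$, and suppose the sample means in $S$ are below $-B$. Let $q\ne\ell$ be a tied design. For AEOC-B, $\delta_q\le C(N_q^{-1/2}+N_\ell^{-1/2})$, so $d_q\le C$. For APCS, the leader is $k+1$ and $d_q\asymp1$. By (A.2), (A.5) and (A.13),

$$D^*\ge cN_\ell^{-\gamma},\qquad\gamma=3/2\ \text{ for AEOC-B},\quad\gamma=1\ \text{ for APCS}. \tag{A.14}$$

**Stage 3: Freezing the designs above the tie.** For every $u\le k$, require $\hat\mu_{u,N_0}\le-B-R$ with $R\ge1$, and

$$\hat\sigma_{u,N_0}\le\begin{cases}N^{-\gamma/m},&m\ge2\gamma,\\ N^{-1/2}/(4B),&m<2\gamma.\end{cases}$$

By (A.1), this has probability at least $c_RN^{-k\min(m/2,\gamma)}$. It is independent of the event in Stage 2.

Consider the pair $\{u,\ell\}$ with $N_u=N_0$ and leader count $n\le N$. If $\nu\ge\nu_0$ for some $\nu_0\in\{m,3\}$, then monotonicity in $\nu$ and (A.3) give $L\le Cs^{\nu_0/2}/R$.

- If $m\ge2\gamma$, take $\nu_0=m$. Then $L\le C(n^{-m/2}+N^{-\gamma})/R\le Cn^{-\gamma}/R$.
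- If $m<2\gamma$, then $w_u\le1/16$ and $s\le C/n$. For $n\ge5$, (1) gives $\nu\ge3$, and we take $\nu_0=3$. For $n\le4$ we take $\nu_0=m$. Again $L\le Cn^{-\gamma}/R$.

By (A.14), $E\le c_1D^*$ for large $R$. Lemma A.2 and induction show that no design in $S$ is sampled again before time $N$, so the selection is false. Hence

$$\mathrm{PFS}(N)\ge cN^{-k\min(m/2,\gamma)-r\theta(I)}.$$

Since $H$ is arbitrary, this gives the stated bound for APCS, and $\mathrm{PFS}(N)\ge N^{-k\min(m,3)/2-o(1)}$ for AEOC-B. Appendix A.2 also gives $\mathrm{PFS}(N)\ge cN^{-3m/4}$ for AEOC-B under ties. Together, these two lower bounds match Stage 1. $\square$
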